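# From Cautious to Confident Extrapolation in ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On inputs unlike its training data, a neural network often predicts nearly a constant. Kang et al. (2024) hypothesized that this constant is the *optimal constant solution* (OCS), the best prediction that ignores the input. We determine the constant for norm-regularized ReLU networks with biases on well-conditioned high-dimensional data, which settles the hypothesis in this regime. Under the square loss it holds for two-layer networks, and for scalar-valued networks of every depth. For max-margin classifiers it needs a correction: the class frequencies appear as logits rather than as probabilities. For deep multiclass networks it is false. With three balanced classes, minimum-norm networks of depth at most 3 revert to the uniform prediction, while those of depth at least 5 assign unfamiliar inputs to a single class, as confidently as a training example. At depth 4 both behaviors can be optimal.

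## 1 Introduction

Neural networks are routinely applied to inputs that resemble nothing they were trained on. Kang et al. (2024) found a regularity in what they do there. Across several datasets, losses and architectures, predictions drift towards a constant as the input becomes less familiar. The constant is often close to the *optimal constant solution* (OCS), which minimizes the training loss among predictors that ignore the input. The OCS is the mean label under the square loss, and the vector of class frequencies under cross-entropy. This "reversion to the OCS" hypothesis says that networks are cautious by default. It has been used to design abstaining classifiers and, in a modified form, to explain hallucinations of language models (Kang et al., 2025).

It is not hard to see why some constant appears. An unfamiliar input is nearly orthogonal to the learned weights, so the output is produced by the biases. The open problem is the *value* of this constant. The biases are fitted jointly with the weights, and the loss never evaluates what they compute on their own.

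Our approach comes from the work of Kornowski, Yehudai and Shamir (2023) on benign overfitting. For two-layer networks that fit a noisy constant label in high dimension, they showed that the biases dominate on fresh inputs. They then found the sign of this contribution by comparing norms: with the wrong sign, the weights must correct the output at most training points, which is expensive. We make this comparison tight, so that it identifies the constant itself, for arbitrary labels and for deep networks. The network falls back on the value from which its training outputs are cheapest to reach, and this value need not be the OCS.

**Our contributions:** We call the constant the *default prediction*. Our results apply when the dimension is large compared with the sample size, and are exact when such data is whitened.

- **Reversion to the mean in shallow and scalar networks (Theorems 3.1 and 3.2).** If the inputs form a non-obtuse simplex, then at every stationary point of a two-layer network with weight decay the default is the average training output. Under the square loss this is the OCS. Among simplices, the geometric condition is also necessary. For global minimizers, an approximate version needs only a dimension linear in the sample size, and holds at every depth if the output is scalar.

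- **A different constant for max-margin classifiers (Theorem 3.3).** With two layers or two classes, the default *logits* equal the class frequencies. This agrees with the OCS for balanced classes. In general no choice of temperature recovers the OCS.

- **Confident extrapolation in deep networks (Theorem 4.1).** For three balanced classes we find the minimum norm at every depth. Up to depth 3 the default is the OCS. From depth 5 on, the default of every global minimizer is the output of one of the training examples. At depth 4 the two solutions tie.

### 1.1 Related work

The theory in Kang et al. (2024) concerns homogeneous binary classifiers. It bounds the decay of hidden activations under distribution shift, and relates a single added output bias to the labels of the points on the margin. It does not cover hidden biases, regression or several classes. Recent work still invokes the hypothesis as an empirical finding (Rocha et al., 2026). Hein et al. (2019) and Xu et al. (2021) study a different limit, in which the norm of the test input diverges.

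Frei et al. (2023) and Kou et al. (2023) analyze the implicit bias of two-layer networks on nearly orthogonal data, and Boursier et al. (2026) show that weight decay leaves spurious stationary points on orthogonal data. These works consider networks without biases, whose default is necessarily zero.

Depth is known to favor representations of low rank (Timor et al., 2023; Jacot, 2023; Garrod et al., 2026). Closest to Theorem 4.1 is work on the deep unconstrained features model without biases. Súkeník et al. (2023) solved it for two classes, by controlling the effect of a ReLU on the nuclear norm. Súkeník et al. (2024) showed that with enough classes and layers a low-rank construction beats the symmetric solution, without identifying the optimum. A cheaper construction does not reveal what the minimizers predict, so we need a matching lower bound. We are not aware of an earlier one for deep ReLU networks with more than two classes.

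Our lower bounds use dual certificates for two-layer networks, as in Pilanci and Ergen (2020). The certificate for Theorem 3.3 adapts one of Thrampoulidis et al. (2022).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $s_j(A)$ for the $j$-th largest singular value, $e_k$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. The matrix $A^\circ$ is obtained by subtracting the mean row from every row of $A$. The symbols $C$ and $O(\cdot)$ refer to absolute constants, unless a subscript indicates otherwise.

**Setting.** The sample is $(x_i,y_i)_{i=1}^m\subset\mathbb R^d\times\mathbb R^K$, with means $\bar x,\bar y$ and label matrix $Y$. In classification $y_i=e_{k_i}$, and $\pi=\bar y$ is the vector of class frequencies, all assumed positive.

Let $X\ne0$ have rows $x_i-\bar x$, and let $\mathcal V$ be its row space. With $s_{\max}$ and $s_{\min}$ its largest and smallest nonzero singular values, put

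$$\eta=\frac{s_{\max}^2}{s_{\min}^2}-1 .$$

Thus $\eta=0$ for whitened inputs. Labels or outputs are *affinely realizable* if they are an affine function of the $x_i$. This is automatic when the inputs are affinely independent.

Affinely independent inputs are *non-obtuse* if the pseudoinverse $Q=(XX^\top)^+$ has no positive off-diagonal entry. Equivalently, their simplex has no obtuse dihedral angle (Fiedler, 2011).

A network of depth $L\ge2$ computes

$$h_0(x)=x,\qquad h_l(x)=\sigma\big(W_lh_{l-1}(x)+b_l\big),\qquad N_\theta(x)=W_Lh_{L-1}(x)+b_L,$$

where $\sigma$ is the ReLU. Except in Theorem 3.1, we assume that each hidden layer has at least $K$ neurons. Only the weights are penalized, and we write

$$\|\theta\|^2=\sum_{l=1}^L\|W_l\|_F^2,\qquad P(\theta)=\prod_{l=1}^L\|W_l\|_F .$$

**Training objectives.** We consider weight decay with $\lambda>0$, minimum-norm interpolation, and margin maximization:

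$$\min_\theta\ \frac1m\sum_{i}\ell\big(N_\theta(x_i),y_i\big)+\frac\lambda2\|\theta\|^2, \tag{1}$$

$$\min_\theta\ \|\theta\|^2\quad\text{s.t.}\quad N_\theta(x_i)=y_i\ \ \text{for all } i, \tag{2}$$

$$\min_\theta\ \|\theta\|^2\quad\text{s.t.}\quad N_\theta(x_i)_{k_i}-N_\theta(x_i)_{k}\ge1\ \ \text{for all } i \text{ and } k\neq k_i. \tag{3}$$

Problems (2) and (3) are the usual models of vanishing weight decay under the square loss and cross-entropy (for the latter, see Wei et al., 2019). Layers can be rescaled without changing the function, so by the AM–GM inequality a minimizer of (2) or (3) also minimizes $P$. Likewise, a minimizer of (1) minimizes $P$ among networks with the same training outputs.

**The default prediction.** We measure the familiarity of a random test input $x$ by

$$\tau=\sup_{u\in\mathcal V,\ \|u\|=1}\mathbb E\langle u,x-\bar x\rangle^2 .$$

**Lemma 2.1.** *If $\theta$ is a global minimizer of (1), (2) or (3), or a stationary point of (1) with $L=2$, then*

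$$\mathbb E\|N_\theta(x)-N_\theta(\bar x)\|^2\le\tau P(\theta)^2 .$$

The *default prediction* is therefore $N_\theta(\bar x)$, and the hypothesis asks whether it equals the OCS.

**Remark 2.2 (Random data).** Let the inputs be uniform on the unit sphere, with $d\ge Cm$. With probability at least $1-2e^{-m}$ they are affinely independent, $\eta=O(\sqrt{m/d})$, and a fresh point from the sphere has $\tau=O(1/d)$. For fixed $K$ and bounded labels, the square-loss and max-margin minimizers studied below have $P^2=O(m)$. All our error terms thus vanish as $d/m\to\infty$. If $d\ge128m^2\log(m^2/\delta)$, the inputs are also non-obtuse with probability at least $1-\delta$.

## 3 Reversion to the mean in shallow and scalar networks

We begin with a result that needs no global optimality. A *stationary point* of (1) is one at which the gradient given by the chain rule vanishes, for some choice of $\sigma'(0)\in[0,1]$ at each neuron and sample.

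**Theorem 3.1.** *Let $L=2$, and let the inputs be affinely independent.*

*(a) Suppose that the inputs are non-obtuse. Then for any labels, differentiable loss, width and $\lambda>0$, the network at every stationary point of (1) is affine on the convex hull of the inputs. In particular,*

$$N_\theta(\bar x)=\frac1m\sum_{i=1}^m N_\theta(x_i).$$

*(b) Otherwise, there are scalar labels and $\lambda>0$ such that, at every width, (1) with the square loss has a stationary point with $N_\theta(\bar x)\ne\bar y$.*

Under the square loss, stationarity in the output bias makes the average output equal to $\bar y$, so (a) gives exactly the OCS. Under cross-entropy, the same condition says that the OCS is the *arithmetic* mean of the probability vectors predicted on the sample. By (a), the default is their normalized *geometric* mean.

The proof, in Appendix A.2, extends the observation of Kornowski et al. (2023) that biases are nonnegative on nearly orthogonal data. For non-obtuse inputs $Q$ is a graph Laplacian. Stationarity makes the pre-activation of a neuron harmonic at every sample where it is negative, and the maximum principle then prevents it from changing sign.

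For global minimizers we can allow a much smaller dimension, and also any depth when the output is scalar.

**Theorem 3.2.** *Suppose that $K=1$ or $L=2$. Let $\theta$ be a global minimizer of (1), for any loss, or of (2). If the matrix $F$ of its training outputs is affinely realizable, then*

$$\Big\|N_\theta(\bar x)-\frac1m\sum_iN_\theta(x_i)\Big\|^2\le\frac{\eta}{m}\|F^\circ\|_*^2 .$$

*In particular, for (2) and for (1) with the square loss,*

$$\|N_\theta(\bar x)-\bar y\|^2\le \eta K\cdot\frac1m\sum_i\|y_i-\bar y\|^2 .$$

The bound does not depend on the depth, the widths or $\lambda$. To see the idea, take $K=1$ and $\eta=0$. Every network satisfies

$$\sum_i\big(N_\theta(x_i)-N_\theta(\bar x)\big)^2\le s_{\max}^2P(\theta)^2 .$$

For given training outputs, the left side is smallest when the default is their mean. A chain of active neurons has this default and attains equality, so every other default costs more. The full proof is in Appendix A.3.

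### 3.1 The role of the loss

The same comparison applies to margin constraints, where its conclusion concerns logits.

**Theorem 3.3.** *Suppose that $K=2$ or $L=2$, that the labels are affinely realizable, and that $\eta\le1$. Then every global minimizer of (3) satisfies*

$$\min_{t\in\mathbb R}\|N_\theta(\bar x)-\pi-t\mathbf 1\|\le C_\pi\sqrt\eta .$$

For $\eta=0$, the rescaled network $TN_\theta$ therefore defaults to the probabilities $\operatorname{softmax}(T\pi)$, whereas the OCS is $\pi=\operatorname{softmax}(\log\pi)$. Both are uniform for balanced classes, so experiments on balanced data cannot distinguish them.

As $T\to\infty$, the default concentrates on the most frequent classes. Moreover, $u\mapsto Tu-\log u$ is strictly convex and takes each value at most twice. Hence, if $\pi$ has three distinct entries, no $T$ gives the OCS. The proof of the theorem is in Appendix A.4.

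## 4 Confident extrapolation in deep networks

The remaining case is a deep network with more than two classes. We take three classes of equal size, so that the discrepancy of Section 3.1 disappears and the OCS is uniform under both losses.

**Theorem 4.1.** *There are absolute constants $\eta_0,C>0$ for which the following holds. Suppose that there are three classes of equal size, that the labels are affinely realizable, and that $\eta\le\eta_0$. Let $\theta$ be any global minimizer of (2) or of (3).*

*(a) If $L\le3$, then $N_\theta(\bar x)$ is within $C\eta^{1/4}$ of $(\frac13,\frac13,\frac13)$, up to a common shift of the logits in the case of (3).*

*(b) If $L\ge5$, then there is a training input $x_i$ such that*

$$\|N_\theta(\bar x)-N_\theta(x_i)\|\le C\sqrt\eta .$$

*(c) If $L=4$ and $\eta=0$, then each problem has a global minimizer with default $(\frac13,\frac13,\frac13)$ and another with default $e_2$.*

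In case (b), the minimum-norm interpolator returns nearly a one-hot vector on unfamiliar inputs. The max-margin classifier assigns them to one class with margin at least $1-O(\sqrt\eta)$. This happens even when the data is completely symmetric between the classes. When $\eta=0$, the proof also shows that $\bar x$ and $x_i$ have the same last hidden representation, so no detector based on that layer can separate them.

We sketch the argument here and give the details in Appendix B. There are two natural ways to carry three classes through a deep network. The first keeps them at the vertices of an equilateral triangle and sends $\bar x$ to its center. It uses two dimensions in every layer, and in suitable units has $P^2=2^L$. The second places the classes at $-1,0,1$ on a line and separates them only in the last hidden layer. It has $P^2=16$ at every depth $L\ge3$, and it sends $\bar x$ onto the middle class.

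The main work is to show that nothing is cheaper. This is delicate because a ReLU can bend a line into a triangle and thereby *increase* the nuclear norm. If a triangle has no angle above $120^\circ$, its nuclear norm is proportional to the length of its Steiner tree, which a ReLU cannot increase. For flatter triangles, we show that bending shortens the sides enough to cancel the gain. Together these facts give $P^2\ge16$ from the last four layers alone. Any earlier layer must then be nearly lossless, which forces the classes onto a line with equal spacing.

**Remark 4.2 (Approximate minimizers).** Parts (a) and (b) use only the margin constraints and an upper bound on $P$. If $P$ is within a factor $\alpha$ of the optimum, they hold with $1+\eta$ replaced by $\alpha^2(1+\eta)$.

## 5 Discussion

In the regime we studied, the default prediction is selected by the weight norm. It is the average training output when the cheapest network is affine on the data, and this explains the OCS under the square loss. Deep networks can save norm by aligning the classes, and then the default can coincide with one of them.

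Several questions remain. Theorem 4.1 refutes the hypothesis for deep multiclass networks, but we have not identified their default for four or more classes or for unequal frequencies. Beyond two layers our results concern global or nearly global minimizers, and we do not prove that gradient descent finds them. Finally, natural data is poorly conditioned, so our results do not contradict the experiments of Kang et al. They do suggest two tests of the hypothesis: making the classes unbalanced, and increasing the depth under weight decay.

## Appendix A. Proofs of reversion to the mean

### A.1 Proofs from Section 2

*Proof of Lemma 2.1.* The rows of $W_1$ lie in $\mathcal V$. For a minimizer, we could otherwise project them onto $\mathcal V$ and adjust $b_1$, which reduces the norm and preserves the training outputs. For a stationary point, this follows from Eq. (4) below. Hence $\mathbb E\|W_1(x-\bar x)\|^2\le\tau\|W_1\|_F^2$. The rest of the network is Lipschitz with constant $\prod_{l\ge2}\|W_l\|_F$. ∎

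*Proof of Remark 2.2.* Let $G$ be the Gram matrix of the uncentered inputs and $\Pi=I-\mathbf 1\mathbf 1^\top/m$, so that $XX^\top=\Pi G\Pi$. With probability at least $1-2e^{-m}$ we have $\|G-I\|_{\rm op}=O(\sqrt{m/d})$ (Vershynin, 2012, Theorem 5.58). This gives affine independence and the bound on $\eta$.

For a fresh point and a unit vector $u\in\mathcal V$, we have $\mathbb E\langle u,x-\bar x\rangle^2=1/d+\langle u,\bar x\rangle^2$. The bound on $\tau$ follows from

$$s_{\min}|\langle u,\bar x\rangle|\le\|X\bar x\|=\tfrac1m\|\Pi(G-I)\mathbf 1\|=O(1/\sqrt d).$$

The bounds on $P$ come from Lemma A.2 and Eq. (6) below.

Finally, $\Pr[|\langle x_i,x_k\rangle|\ge t]\le2e^{-dt^2/2}$ for $i\ne k$ (Ball, 1997, Lemma 2.2). Under the stronger condition on $d$, all these inner products are at most $1/(8m)$ in absolute value with probability at least $1-\delta$. Put $E=\Pi(G-I)\Pi$. The entries of $E^j$ are then at most $2^{-j}/m$ in absolute value. So $Q=\Pi+\sum_{j\ge1}(-E)^j$ has off-diagonal entries at most $-1/m+1/m=0$. ∎

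### A.2 Proof of Theorem 3.1

**Part (a).** Fix a hidden neuron with incoming weights $w$, bias $b$ and outgoing weights $v$. Put

$$z_i=\langle w,x_i\rangle+b,\qquad \alpha_i=-\tfrac1m\,\sigma'(z_i)\,\big\langle v,\nabla\ell(N_\theta(x_i),y_i)\big\rangle .$$

Stationarity in $b$ and $w$ reads

$$\sum_i\alpha_i=0,\qquad \lambda w=\sum_i\alpha_ix_i=X^\top\alpha . \tag{4}$$

By affine independence, the kernel of $Q$ is spanned by $\mathbf 1$, and $QXX^\top$ is the projection onto $\mathbf 1^\perp$. Since $z-Xw$ is a multiple of $\mathbf 1$, we get $\lambda Qz=\alpha$.

Suppose that $\min_iz_i<0$, and let $S$ be the set where the minimum is attained. For $i\in S$ we have $\alpha_i=0$, so

$$0=(Qz)_i=\sum_{k\notin S}Q_{ik}(z_k-z_i).$$

Every term is nonpositive, so $Q_{ik}=0$ whenever $i\in S$ and $k\notin S$. The indicator vector of $S$ is thus in the kernel of $Q$, which forces $S=\{1,\dots,m\}$.

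We conclude that the $z_i$ are either all nonnegative or all negative. In both cases the neuron is affine on the convex hull of the inputs.

**Part (b).** The affine function on the simplex with vertex values $z\in\mathbb R^m$ has a gradient of norm $\sqrt{z^\top Qz}$. Suppose that $Q_{12}>0$, and take the label vector $e_1\in\mathbb R^m$. For small $t>0$, the vector $z=e_1-te_2$ satisfies

$$\sigma(z)=e_1,\qquad R:=\sqrt{z^\top Qz}<\sqrt{Q_{11}} .$$

So a single neuron attains the value $\lambda R$ in (1).

Let $\theta_\lambda$ minimize (1) at width one. It exists because the weights can be restricted to a bounded set, and the hidden bias can be clipped to a bounded range after compensating in the output bias. We have $\frac12\|\theta_\lambda\|^2\le R$, and the training outputs $F_\lambda$ tend to $e_1$ as $\lambda\to0$.

The network is $R$-Lipschitz. If it were affine on the simplex, then $R\ge\sqrt{F_\lambda^\top QF_\lambda}$, which fails for small $\lambda$. Hence its output weight is nonzero and its pre-activation takes both signs on the sample. Jensen's inequality for $\sigma$ is then strict, so the default differs from the average output. That average is $\bar y$, by optimality of the output bias. Adding neurons with zero weights gives a stationary point at every width. ∎

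### A.3 Proof of Theorem 3.2

The first lemma sharpens the norm lower bound of Kornowski et al. (2023).

**Lemma A.1.** *Let $p_1,\dots,p_n$ have mean $\bar p$, and let $s$ be the spectral norm of the matrix with rows $p_i-\bar p$. Let $F$ have rows $N_\theta(p_i)$, and put $\Delta=N_\theta(\bar p)-\frac1n\sum_iN_\theta(p_i)$. Then*

$$\|F^\circ\|_F^2+n\|\Delta\|^2\le s^2P(\theta)^2 .$$

*If $L=2$, the same holds with $\|F^\circ\|_*$ in place of $\|F^\circ\|_F$.*

*Proof.* The matrix $A=F^\circ-\mathbf 1\Delta^\top$ has rows $N_\theta(p_i)-N_\theta(\bar p)$, and its two summands have orthogonal column spaces. The first claim follows from

$$\|A\|_F^2\le\prod_{l\ge2}\|W_l\|_F^2\cdot\sum_i\|W_1(p_i-\bar p)\|^2\le s^2P^2 .$$

For $L=2$, write $A=HW_2^\top$, where $H$ has rows $h_1(p_i)-h_1(\bar p)$. Then $\|A\|_*\le\|H\|_F\|W_2\|_F\le sP$.

Let $U,U'$ be the polar factors of the two summands of $A$, obtained by replacing their nonzero singular values with 1. Since $U^\top U'=0$, the matrix $\alpha U+\beta U'$ has spectral norm at most 1 whenever $\alpha^2+\beta^2=1$. Pairing it with $A$ gives $\|A\|_*\ge\alpha\|F^\circ\|_*+\beta\sqrt n\|\Delta\|$. Maximizing over $\alpha,\beta$ proves the second claim. ∎

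**Lemma A.2.** *If $T\in\mathbb R^{m\times K}$ is affinely realizable, then there is a network of depth $L$ that has training outputs $T$, is affine on the convex hull of the inputs, and satisfies*

$$P\le\frac1{s_{\min}}\Big(\sum_js_j(T^\circ)^{2/L}\Big)^{L/2}.$$

*Proof.* The matrix $B=X^+T^\circ$ satisfies $XB=T^\circ$ and $s_j(B)\le s_j(T^\circ)/s_{\min}$. Take a thin singular value decomposition $B=U\Sigma V^\top$. Set $W_1=\Sigma^{1/L}U^\top$, $W_L=V\Sigma^{1/L}$, and $W_l=\Sigma^{1/L}$ in between. Choose the hidden biases large enough that all neurons are active on the convex hull, and choose $b_L$ to match the mean row of $T$. ∎

*Proof of Theorem 3.2.* If $K=1$ or $L=2$, Lemma A.2 with $T=F$ and the minimality of $\theta$ give $P(\theta)\le\|F^\circ\|_*/s_{\min}$. The Frobenius and nuclear norms agree when $K=1$, so in both cases Lemma A.1 yields

$$\|F^\circ\|_*^2+m\|\Delta\|^2\le(1+\eta)\|F^\circ\|_*^2 .$$

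This is the first bound. Since $\|F^\circ\|_*^2\le K\|F^\circ\|_F^2$, the second follows immediately for (2).

For (1) with the square loss, optimality of $b_L$ makes the average output $\bar y$. Replacing $N_\theta$ by $\bar y+t(N_\theta-\bar y)$ with $0<t<1$ does not increase the penalty, so it cannot decrease the loss. Differentiating at $t=1$ gives $\langle F^\circ-Y^\circ,F^\circ\rangle\le0$, and hence $\|F^\circ\|_F\le\|Y^\circ\|_F$. ∎

### A.4 Proof of Theorem 3.3

A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries.

**Lemma A.3.** *The positive semidefinite square root of a Laplacian $M$ is a Laplacian, and its entries are negative wherever those of $M$ are.*

*Proof.* Write $M=t(I-B)$, with $t>0$ and $B$ symmetric and stochastic. Now use the expansion $\sqrt{1-u}=1-\sum_{j\ge1}\beta_ju^j$, whose coefficients $\beta_j$ are positive and sum to 1. ∎

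**Lemma A.4.** *In the setting of Lemma A.1, let the points have one-hot labels $Y$ with frequencies $\pi$, and suppose that all margins are at least 1. Assume that $K=2$ or $L=2$, and that $sP(\theta)\le(1+\delta)\|Y^\circ\|_*$ with $0\le\delta\le1$. Then $N_\theta(\bar p)$ is within $C_\pi\sqrt\delta$ of $\pi+t\mathbf 1$ for some $t$. If $F=Y$, one can take $t=0$.*

*Proof.* By Lemma A.3, $\Lambda=(\operatorname{diag}\pi-\pi\pi^\top)^{1/2}$ is a Laplacian whose off-diagonal entries are all negative. We have $Y^{\circ\top}Y^\circ=n\Lambda^2$ and $e_k-\pi=\Lambda^2e_k/\pi_k$. Hence $\|Y^\circ\|_*=\sqrt n\operatorname{tr}\Lambda$, and the polar factor $U$ of $Y^\circ$ has rows $\Lambda e_{k_i}/(\pi_{k_i}\sqrt n)$, which sum to zero.

Writing $\gamma_{ik}=N_\theta(p_i)_{k_i}-N_\theta(p_i)_k\ge1$ for the margins, we get

$$\langle U,F^\circ\rangle=\langle U,F\rangle=\sqrt n\operatorname{tr}\Lambda+\frac1{\sqrt n}\sum_i\sum_{k\ne k_i}\frac{|\Lambda_{kk_i}|}{\pi_{k_i}}(\gamma_{ik}-1). \tag{5}$$

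The left side is at most $\|F^\circ\|_*$. When $K=2$ the matrix $U$ has rank one, so it is also at most $\|F^\circ\|_F$. In both cases Lemma A.1 gives

$$\langle U,F^\circ\rangle^2+n\|\Delta\|^2\le(1+\delta)^2\,n(\operatorname{tr}\Lambda)^2 .$$

Together with (5), this implies $\|\Delta\|\le\sqrt{3\delta}\operatorname{tr}\Lambda$ and $\frac1n\sum_i\sum_{k\ne k_i}(\gamma_{ik}-1)\le C_\pi\delta$.

Up to a multiple of $\mathbf 1$, we have $N_\theta(p_i)=e_{k_i}-\sum_{k\ne k_i}(\gamma_{ik}-1)e_k$. Averaging over $i$ and adding $\Delta$ proves the first claim. If $F=Y$, then $N_\theta(\bar p)=\pi+\Delta$. ∎

*Proof of Theorem 3.3.* The network of Lemma A.2 with $T=Y$ is feasible for (3). Since $Y^\circ$ has rank one when $K=2$, in both cases $s_{\max}P(\theta)\le\sqrt{1+\eta}\,\|Y^\circ\|_*$. Apply Lemma A.4 with $\delta=\eta$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Two constructions

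Define the normalized cost

$$\rho(\theta)=\frac{s_{\max}P(\theta)}{\sqrt{m/3}} .$$

The matrix $Y^\circ$ has two nonzero singular values, both equal to $\sqrt{m/3}$. Lemma A.2 therefore gives an interpolating network with $\rho^2\le2^L(1+\eta)$ and default $(\frac13,\frac13,\frac13)$.

For the second construction, let $L\ge3$. There is an affine function $t(x)$ equal to $-1,0,1$ on the three classes, with gradient of norm at most $\sqrt{2m/3}/s_{\min}$. Compute it in the first layer, shifted so as to be positive on the convex hull of the inputs, and copy it with unit weights up to layer $L-2$. Let the last two layers output

$$e_2+(e_1-e_2)\,\sigma(-t)+(e_3-e_2)\,\sigma(t).$$

Their Frobenius norms are $\sqrt2$ and $2$. This network interpolates and has $\rho^2\le16(1+\eta)$. Its default is $e_2$, since $t(\bar x)=0$.

Both networks are feasible for (2) and (3). Every minimizer thus satisfies

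$$\rho^2\le\min\{2^L,16\}\,(1+\eta). \tag{6}$$

### B.2 Lower bounds for triangles

Let $p=(p_1,p_2,p_3)$ be a triangle with distinct, possibly collinear, vertices. Let $\mu_1\ge\mu_2\ge0$ be the top two singular values of the matrix with rows $p_k-\bar p$, and define

$$\Phi(p)=\tfrac32(\mu_1+\mu_2)^2 .$$

Fix a vertex, with adjacent side lengths $a,b$ and an angle of cosine $c$. Then $\mu_1^2+\mu_2^2=\frac23(a^2+b^2-abc)$ and $\mu_1\mu_2=ab\sqrt{(1-c^2)/3}$. Therefore

$$\Phi(p)=(a-b)^2+ab\,\varphi(c),\qquad\varphi(c)=2-c+\sqrt{3(1-c^2)} . \tag{7}$$

The function $\varphi$ is concave, with $\varphi(-1)=3$, $\varphi(-\frac12)=4$ and $\varphi(0)=2+\sqrt3$.

We also use the classical solution of Fermat's problem. For every point $o$,

$$\sqrt{\Phi(p)}\le\sum_k\|p_k-o\|, \tag{8}$$

and equality holds for some $o$ if no angle exceeds $120^\circ$. Indeed, identify the plane of the triangle with $\mathbb C$ and project $o$ onto it. By (7), $\Phi(p)=|\sum_k\zeta^k(p_k-o)|^2$ for a suitable primitive cube root of unity $\zeta$. So (8) is the triangle inequality, and it is tight at the Fermat point.

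We say that $p$ is *separable at unit cost* if a two-layer network with $P\le1$ assigns each $p_k$ to class $k$ with margin at least 1. Put

$$\psi(c)=\begin{cases}3,&c\le-\frac13,\\[2pt] \frac{10}3,&-\frac13<c\le0,\\[2pt] \frac{10}3(1+c),&c>0.\end{cases}$$

**Lemma B.1.** *Suppose that $p$ is separable at unit cost.*

*(a) If $p$ has no obtuse angle, then $\mu_1+\mu_2\ge4$, that is, $\Phi(p)\ge24$.*

*(b) At every vertex, $ab\,\psi(c)\ge24$.*

*Proof.* Call $\nu_1,\nu_2,\nu_3\in\mathbb R^3$ *admissible* if they sum to zero, the entries of each sum to zero, and $(\nu_k)_l\le0$ for $l\ne k$.

Let $g$ be the separating network. The margin constraints give $\langle\nu_k,g(p_k)\rangle\ge(\nu_k)_k$, and the output bias cancels when we sum over $k$. The incoming and outgoing weights of the hidden neurons satisfy $\sum_j\|w_j\|\|v_j\|\le P\le1$. Hence

$$\sum_k(\nu_k)_k\le\sup_{\|w\|=1,\ \beta\in\mathbb R}\Big\|\sum_k\sigma(\langle w,p_k\rangle+\beta)\,\nu_k\Big\| . \tag{9}$$

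Below we write $h_k=\sigma(\langle w,p_k\rangle+\beta)$, with $\|w\|=1$.

**Part (a).** The triangle is not collinear. Let $T$ have rows $p_k-\bar p$. Then $Q=(TT^\top)^+$ is a Laplacian, since $-Q_{kl}$ is the cotangent of the angle at the third vertex divided by twice the area. By Lemma A.3, the columns of $Q^{1/2}$ are admissible. Since $\sigma$ is 1-Lipschitz,

$$\|Q^{1/2}h\|^2=\sum_{k<l}|Q_{kl}|(h_k-h_l)^2\le w^\top T^\top QTw\le1 .$$

So (9) gives $1\ge\operatorname{tr}Q^{1/2}=1/\mu_1+1/\mu_2\ge4/(\mu_1+\mu_2)$.

**Part (b).** Let the vertex be $p_2$, with $a=\|p_1-p_2\|$ and $b=\|p_3-p_2\|$. For $0\le t\le(\sqrt3-1)/2$, put

$$r_1=(1+t,\,-1,\,-t),\qquad r_3=(-t,\,-1,\,1+t),$$

and take $\nu_1=r_1/a$, $\nu_3=r_3/b$ and $\nu_2=-\nu_1-\nu_3$. These vectors are admissible when $t=0$. They are admissible for every $t$ in the range if $\max\{a/b,b/a\}\le2+\sqrt3$.

The left side of (9) is $(2+t)(1/a+1/b)$. Both $r_1$ and $r_3$ have squared norm $2(1+t+t^2)$, and $\langle r_1,r_3\rangle=1-2t-2t^2$. The cosine $\omega$ of their angle thus decreases continuously from $\frac12$ to $0$ over the range of $t$.

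With $\xi_1=(h_1-h_2)/a$ and $\xi_3=(h_3-h_2)/b$, we have

$$\Big\|\sum_kh_k\nu_k\Big\|^2=2(1+t+t^2)\,\big(\xi_1^2+\xi_3^2+2\omega\xi_1\xi_3\big).$$

Let $u_1,u_3$ be the unit vectors along the two sides. Each $\xi_k$ lies between $0$ and $\langle w,u_k\rangle$. The quadratic form above is convex, so it is maximized at a corner of this rectangle. At three corners it is at most 1, and at the fourth it equals

$$\frac{1+\omega}2\langle w,u_1+u_3\rangle^2+\frac{1-\omega}2\langle w,u_1-u_3\rangle^2 .$$

The vectors $u_1\pm u_3$ are orthogonal, with squared norms $2(1\pm c)$. The form is therefore at most

$$\Gamma=\max\{1,\ (1+\omega)(1+c),\ (1-\omega)(1-c)\}.$$

Now (9) gives

$$\Big(\frac1a+\frac1b\Big)^2\le D(t)\,\Gamma,\qquad D(t)=\frac12+\frac{3t^2}{2(2+t)^2}\le\frac59 . \tag{10}$$

The left side is at least $4/(ab)$, so $24\le6D(t)\Gamma\,ab$. There are three cases.

- If $c\le-\frac13$, take $t=0$. Then $\omega=\frac12$, $\Gamma=1$ and $6D\Gamma=3$.
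- If $c>-\frac13$ and the ratio of the sides is at most $2+\sqrt3$, choose $t$ so that $\omega=\max\{0,-c\}$. Then $\Gamma=\max\{1,1+c\}$ and $6D\Gamma\le\psi(c)$.
- If the ratio exceeds $2+\sqrt3$, the left side of (10) is at least $6/(ab)$. Taking $t=0$ gives $24\le2\Gamma ab$, and $2\Gamma=\max\{2,3(1+c)\}\le\psi(c)$. ∎

We next carry this bound backwards through one more ReLU.

**Proposition B.2.** *Let $z=(z_1,z_2,z_3)$, and suppose that the triangle $p_k=\sigma(z_k)$ is separable at unit cost. Then $\Phi(z)\ge24$. If $z$ has an angle above $120^\circ$, with adjacent sides $a_0,b_0$, then*

$$\Phi(z)\ge24+(a_0-b_0)^2 .$$

*Proof.* **Case I: no angle of $z$ exceeds $120^\circ$.** Let $o$ be the Fermat point of $z$. By (8),

$$\sqrt{\Phi(z)}=\sum_k\|z_k-o\|\ge\sum_k\|p_k-\sigma(o)\|\ge\sqrt{\Phi(p)} .$$

If $p$ has no obtuse angle, apply Lemma B.1(a). Otherwise, consider its obtuse vertex. By concavity, $\varphi\ge3$ on $[-1,0]$ and $\varphi\ge2+\sqrt3>\frac{10}3$ on $[-\frac12,0]$. Thus (7) and Lemma B.1(b) give $\Phi(p)\ge ab\,\psi(c)\ge24$.

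**Case II: some angle of $z$, say at $z_2$, has cosine $c_0<-\frac12$.** By concavity, $\varphi(c_0)\ge5+2c_0$. Let $a,b,c$ describe $p$ at the vertex $p_2$, and put $\kappa=ab/(a_0b_0)$. By (7) and Lemma B.1(b), it suffices to prove that

$$5+2c_0\ge\kappa\,\psi(c). \tag{11}$$

Define

$$u=\frac{z_1-z_2}{a_0},\qquad v=\frac{z_3-z_2}{b_0},\qquad u'=\frac{p_1-p_2}{a_0},\qquad v'=\frac{p_3-p_2}{b_0}.$$

Each coordinate $u'_j$ lies between $0$ and $u_j$, and each $v'_j$ lies between $0$ and $v_j$. In particular $\kappa\le1$, so $5+2c_0\ge3\kappa$.

Each of the numbers $u_j^2$, $v_j^2$ and $(u_j+v_j)^2$ is at most $\frac43(u_j^2+v_j^2+u_jv_j)$. A convex function on a rectangle is maximized at a corner, so

$$\max\big\{u_j'^2+v_j'^2+u'_jv'_j,\ (u'_j+v'_j)^2\big\}\le\tfrac43\big(u_j^2+v_j^2+u_jv_j\big).$$

Sum each of the two resulting inequalities over $j$. Using $\|u'\|^2+\|v'\|^2\ge2\kappa$ and $\langle u',v'\rangle=\kappa c$, we obtain

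$$\kappa\max\{2+c,\ 2+2c\}\le\tfrac43(2+c_0)\le\tfrac12(5+2c_0),$$

where the last step uses $c_0\le-\frac12$. Altogether,

$$5+2c_0\ge\kappa\max\{3,\ 4+2c,\ 4+4c\}\ge\kappa\,\psi(c),$$

which is (11). ∎

### B.3 Completing the proof

For $L=2$, part (a) follows from (6) and Lemma A.4. We assume from now on that $L\ge3$.

Rescale the layers so that $\|W_l\|_F=1$ for all $l\ge2$. Then $\|W_1\|_F=P$, and

$$\sum_i\|h_1(x_i)-h_1(\bar x)\|^2\le s_{\max}^2P^2=\frac m3\,\rho^2 .$$

From each class $k$, choose the input $x^{(k)}$ whose term in this sum is smallest. Let $H_l$ be the matrix with the three rows $h_l(x^{(k)})-h_l(\bar x)$, so that $\|H_1\|_F\le\rho$.

For $2\le l\le L-1$, let $Z_l=H_{l-1}W_l^\top$ be the corresponding matrix of differences of pre-activations. Each entry of $H_l$ lies between zero and the same entry of $Z_l$. Hence

$$\|H_l\|_F\le\|Z_l\|_F\le\|Z_l\|_*\le\|H_{l-1}\|_F . \tag{12}$$

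**Depth 3.** The triangle $p_k=h_1(x^{(k)})$ is separable at unit cost. By (6),

$$\mu_1^2+\mu_2^2+3\|\bar p-h_1(\bar x)\|^2=\|H_1\|_F^2\le8(1+\eta).$$

If $p$ had an obtuse angle, Lemma B.1(b) would give $\mu_1^2+\mu_2^2\ge\frac43ab\ge9.6$, which is impossible for $\eta<\frac15$. So $\mu_1+\mu_2\ge4$ by Lemma B.1(a). It follows that

$$(\mu_1-\mu_2)^2\le16\eta,\qquad\mu_1\le2+O(\sqrt\eta),\qquad\|\bar p-h_1(\bar x)\|=O(\sqrt\eta).$$

Apply Lemma A.4 to the last two layers and these three points. Here $s=\mu_1$, $P=1$ and the centered label matrix has nuclear norm 2, so we can take $\delta=O(\sqrt\eta)$. The output at $\bar p$ is thus within $O(\eta^{1/4})$ of the uniform vector, up to a common shift in the case of (3). The last two layers are 1-Lipschitz, so the same holds at $h_1(\bar x)$. This proves (a).

**Depth 4.** For every $L\ge4$, Proposition B.2 applies to the triangle $z$ of pre-activations of $x^{(1)},x^{(2)},x^{(3)}$ at layer $L-2$. Since $\Phi(z)=\frac32\|Z_{L-2}^\circ\|_*^2$, it gives

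$$4\le\|Z_{L-2}^\circ\|_*\le\|H_{L-3}^\circ\|_F\le\|H_{L-3}\|_F\le\rho . \tag{13}$$

This holds for every network with margins at least 1. When $L=4$ and $\eta=0$, both constructions of Section B.1 have $\rho\le4$. After their layers are balanced, both are therefore global minimizers. This proves (c).

**Depth at least 5.** Put $j=L-3\ge2$. Combining (6), (12) and (13),

$$16\le\|Z_{j+1}^\circ\|_*^2\le\|H_j^\circ\|_F^2\le\|H_j\|_F^2\le\|Z_j\|_F^2\le\|Z_j\|_*^2\le16(1+\eta). \tag{14}$$

Any two terms of this chain differ by at most $16\eta$. We use three of these differences.

1. The difference $\|H_j\|_F^2-\|H_j^\circ\|_F^2$ is three times the squared norm of the mean row of $H_j$. So the mean rows of $H_j$ and of $Z_{j+1}$ have norm $O(\sqrt\eta)$.
2. We have $2s_2(Z_j)^2\le\|Z_j\|_*^2-\|Z_j\|_F^2\le16\eta$.
3. By the entrywise relation between $H_j$ and $Z_j$, we have $\|Z_j-H_j\|_F^2\le\|Z_j\|_F^2-\|H_j\|_F^2\le16\eta$.

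Items 2 and 3 give $s_2(H_j)=O(\sqrt\eta)$. Centering and multiplication by $W_{j+1}^\top$ are contractions, so $s_2(Z_{j+1}^\circ)=O(\sqrt\eta)$ as well. The vertices of $z$ therefore lie within $O(\sqrt\eta)$ of a line.

The margin constraints give $\langle N_\theta(x^{(k)})-N_\theta(x^{(l)}),e_k-e_l\rangle\ge2$ for $k\neq l$. The map from layer $L-2$ to the output is 1-Lipschitz, so every side of $z$ has length at least $\sqrt2$.

Let $z_k$ be the vertex whose projection onto the line lies between the other two. If $\eta_0$ is small enough, the angle at $z_k$ exceeds $120^\circ$. By Proposition B.2 and (14), its adjacent sides satisfy

$$(a_0-b_0)^2\le\Phi(z)-24\le24\eta .$$

The three projections are thus equally spaced up to $O(\sqrt\eta)$, and $z_k$ is within $O(\sqrt\eta)$ of the centroid of $z$. By item 1, this centroid is within $O(\sqrt\eta)$ of the pre-activation of $\bar x$ at layer $L-2$. Applying the remaining 1-Lipschitz layers gives

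$$\|N_\theta(\bar x)-N_\theta(x^{(k)})\|=O(\sqrt\eta).$$

No constant in this argument depends on $L$, $m$, $d$ or the widths. This proves (b). ∎
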